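\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bbm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\newcommand{\ind}{\mathbbm{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tod}{\xrightarrow{d}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{\textbf{Finite-Order Inclusion Probabilities Constrain\\
Only the Moments of the Limiting Distribution}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Chen (2026) constructed finite populations, and sampling plans with the
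first- and second-order inclusion probabilities of simple random sampling
without replacement (SRSWOR), for which the sample total has a nonnormal
limit. That paper conjectures that no fixed order of agreement determines the
limiting distribution. We prove the conjecture and find all the limits that
can occur. Take any sequence of populations satisfying the SRSWOR central
limit theorem, with any sampling fractions, and let $t=2k$ or $2k+1$ with
$k\ge1$. A distribution is the limit of the standardized total under plans
that agree exactly with SRSWOR through order $t$ if and only if its first
$2k-1$ moments are those of $N(0,1)$ and its moment of order $2k$ is no
larger than that of $N(0,1)$. Every such limit is attained by simple
$t$-designs with $N^{O(t)}$ blocks, where $N$ is the population size.
Normality is guaranteed precisely when the order of agreement tends to
infinity. The classification extends to vectors of Horvitz--Thompson
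estimators under stratified, Poisson, rejective and Sampford sampling. The
proof represents a rejective sample through a bounded number of conditionally
independent choices from finite lists, and then changes the joint law of the
choices while preserving the law of any $t$ of them.
\end{abstract}

\medskip
\noindent
\textbf{MSC2020 subject classifications.}
Primary 62D05, 60F05; secondary 05B05, 44A60.

\medskip
\noindent
\textbf{Keywords and phrases.}
Block design; finite-population asymptotics; inclusion probability; moment
problem; rejective sampling; survey sampling.

\section{Introduction}

Confidence intervals in survey sampling usually rest on a central limit
theorem (CLT). Let $y_1,\ldots,y_N$ be the values in a finite population. A
sampling plan is a probability distribution $p$ on the subsets of
$[N]=\{1,\ldots,N\}$. Write $S$ for the sample and $\delta_i=\ind(i\in S)$.
The inclusion probabilities of order $j$ are
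\[
\pi_A=P(A\subset S),\qquad |A|=j,
\]
and the Horvitz--Thompson (HT) estimator of the population total is
$\sum_i\delta_iy_i/\pi_i$. We say that two plans \emph{agree through order
$t$} if they have the same $\pi_A$ whenever $|A|\le t$. Their HT estimators
then share their first $t$ moments.

For simple random sampling without replacement (SRSWOR), the CLT is due to
\citet{erdos1959} and \citet{hajek1960}; the latter gave a necessary and
sufficient condition on the populations. \citet{hajek1964} treated rejective
sampling, and \citet{berger1998} treated high-entropy plans, which are
asymptotically close to rejective sampling. \citet{chen2026} asked whether a
CLT can be transferred from one plan to another through inclusion
probabilities, and showed that two orders are not enough. In that example the
plan selects a line of a projective plane, so that the sample size is about
$\sqrt N$. The populations are built to fit the plan, and the limit is a
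centered exponential law. Chen conjectured that agreement through any fixed
order is also insufficient.

A parallel literature concerns sums of $t$-wise independent variables.
\citet{pruss1998} and \citet{bradley2009} showed that the CLT can fail for
every $t$. If random signs are used to choose one unit from each of many
pairs, Pruss's example already gives a weak form of the conjecture, for one
special stratified plan and one special population. \citet{benjamini2012}
studied $t$-wise independent bits through the classical moment problem. For
general marginal distributions, particular nonnormal limits were obtained by
\citet{avanzi2021} for $t=2$, and by \citet{boglioni2021} and
\citet{raic2025} for $t=3$. These works do not treat SRSWOR, and they do not
identify the set of possible limits.

We therefore ask:
{\bf which limiting distributions are compatible with the inclusion
probabilities of a standard plan through order $t$?}

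{\bf All those that the first $t$ moments do not exclude.}

Our main result, Theorem~\ref{thm:main}, identifies the possible limits with
an explicit class $\cM_t$. On the real line, for $t=2k$ or $2k+1$ with
$k\ge1$, this class consists of the laws $\mu$ such that
\begin{equation}\label{eq:moments}
\int x^j\,d\mu=EZ^j\quad(j<2k),\qquad
\int x^{2k}\,d\mu\le EZ^{2k},\qquad Z\sim N(0,1).
\end{equation}
The populations and sample sizes are given in advance. For SRSWOR they need
only satisfy H\'ajek's necessary and sufficient condition for the CLT. The
theorem also covers unequal probabilities, arbitrary stratification and
several study variables. The alternative plans use the same samples as the
reference plan, and they differ from it by the smallest asymptotic total
variation distance that the prescribed limit allows.

Two further results complement the classification. Theorem~\ref{thm:far}
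proves the conjecture for every reference plan whose total variation distance
from rejective sampling stays away from one. Theorem~\ref{thm:blocks} shows
that, for SRSWOR, each law in $\cM_t$ arises by selecting a block uniformly
from a $t$-design of polynomial size without repeated blocks.

The natural way to obtain a limit with density $h$ relative to the normal law
is to multiply the probability of each sample by $h$, evaluated at the
standardized estimator. This disturbs the inclusion probabilities, and about
$N^t/t!$ equations must then be restored exactly without making any
probability negative. We reduce this task to one whose size does not depend on
$N$. Conditioning on the sample counts in a random partition makes the parts
independent, yet reveals almost nothing about the estimator. After a further
randomization, each part chooses its subsample from a list of bounded length.
The exact correction is made on these choices.

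Section~\ref{sec:moments} describes the setting and derives the moment
restrictions. Section~\ref{sec:product} develops the product representation
of rejective sampling. Section~\ref{sec:construction} constructs the plans and
proves the classification, and Section~\ref{sec:blocks} converts the plans
into block designs. Section~\ref{sec:numerical} computes some worst-case
coverage probabilities, and Section~\ref{sec:discussion} contains closing
remarks.

\section{Connecting inclusion probabilities and normal moments}
\label{sec:moments}

Plans and populations depend on $N$, which tends to infinity, possibly along a
subsequence. We usually omit this index. The dimension $d$ is fixed, $\gamma$
is the standard normal law on $\R^d$, and $|\cdot|$ is the Euclidean norm. For
probability measures, $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$ is the total
variation distance. We write $a^{(j)}=a(a-1)\cdots(a-j+1)$.

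\subsection{Reference plans and populations}

Partition $[N]$ into strata. Take independent Bernoulli indicators with
arbitrary success probabilities and, in each stratum having at least two
units, condition on a prescribed value of their sum. We call the result a
\emph{stratified rejective plan}. SRSWOR, stratified SRSWOR and rejective
sampling are special cases. So is Poisson sampling, in which all strata are
singletons.

Throughout, $p^\circ$ is a stratified rejective plan with first-order
inclusion probabilities $\pi_i$, and $v_i=\pi_i(1-\pi_i)$. We study
\[
T=T(S)=\sum_{i=1}^Na_i(\delta_i-\pi_i),\qquad a_i\in\R^d,
\]
under the following standing condition: for some constant $\Lambda$ and every
$\eps>0$,
\begin{equation}\label{eq:L}
\cov_{p^\circ}(T)\to I_d,\qquad
\sum_iv_i|a_i|^2\le\Lambda,\qquad
\sum_iv_i|a_i|^2\ind(|a_i|>\eps)\to0.
\end{equation}
The standardized HT estimator corresponds to
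$a_i=\Sigma^{-1/2}(y_i/\pi_i-c_U)$ for $i$ in stratum $U$. Here $\Sigma$ is
its covariance matrix, and $c_U$ is an arbitrary constant if the sample size
in $U$ is fixed and is zero otherwise.

For SRSWOR of size $n$ with $d=1$, take $a_i=(y_i-\bar Y_N)/\sigma$, where
$\bar Y_N$ is the population mean and $\sigma^2$ is the variance of the sample
total. Then $T$ has variance one and $\sum_iv_ia_i^2=(N-1)/N$. When
$n\to\infty$ and $N-n\to\infty$, the last part of \eqref{eq:L} is necessary
and sufficient for $T\tod N(0,1)$ \citep{hajek1960}. In this case
\eqref{eq:L} says only that the CLT holds under SRSWOR.

A family of random variables is \emph{negatively associated} (NA) if
increasing functions of disjoint subfamilies have nonpositive covariance. The
property is preserved by independent unions and by taking increasing functions
of disjoint subfamilies. Stratified rejective plans have NA indicators
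\citep{joagdev1983,branden2012}. Centered NA variables satisfy Rosenthal's
inequality \citep{shao2000}. Applying it to each coordinate, with positive and
negative coefficients treated separately, gives
\begin{equation}\label{eq:ros}
E\Big|\sum_ic_i(\delta_i-\pi_i)\Big|^b
\le C_{b,d}\Big\{\Big(\sum_iv_i|c_i|^2\Big)^{b/2}+\sum_iv_i|c_i|^b\Big\},
\qquad b\ge2,
\end{equation}
for all $c_i\in\R^d$ and every NA plan with first-order probabilities $\pi_i$.

Choose $\eta=\eta_N\to0$ so slowly that
$\eta^{-1}\sum_iv_i|a_i|^2\ind(|a_i|>\eta)\to0$, and put
\[
a_i'=a_i\ind(|a_i|\le\eta),\qquad T'=\sum_ia_i'(\delta_i-\pi_i).
\]
Under \emph{every} plan with first-order probabilities $\pi_i$,
\begin{equation}\label{eq:trunc}
E|T-T'|\le2\sum_iv_i|a_i|\ind(|a_i|>\eta)\to0.
\end{equation}
If the plan is also NA, then \eqref{eq:ros} shows that $E|T-T'|^2\to0$ and
that each moment of $T'$ is bounded in $N$. In particular,
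$\cov_{p^\circ}(T')\to I_d$.

\subsection{The moment restrictions}

For an integer $t\ge1$, let $\cM_t$ be the set of probability measures $\mu$
on $\R^d$ such that
\begin{equation}\label{eq:Mt}
\int Q\,d\mu\le\int Q\,d\gamma
\quad\text{for every nonnegative polynomial $Q$ of degree at most $t$.}
\end{equation}
A nonnegative polynomial has even degree. Hence $\cM_{2k+1}=\cM_{2k}$, and
$\cM_1$ contains every law.

For $d=1$ and $t=2k$, conditions \eqref{eq:Mt} and \eqref{eq:moments} are
equivalent. Indeed, \eqref{eq:moments} implies \eqref{eq:Mt} because the
coefficient of $x^{2k}$ in $Q$ is nonnegative. Conversely, \eqref{eq:Mt}
extends to polynomials bounded below. Apply it to $x^{2k}$ and to
$\eps x^{2k}\pm x^j$, and let $\eps\downarrow0$. Each $\cM_t$ contains
nonnormal laws, such as the discrete law given by a Gauss--Hermite quadrature
rule with more than $t/2$ nodes.

\begin{proposition}\label{prop:necessary}
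Let $p$ be an NA plan with first-order probabilities $\pi_i$ under which
$T\tod\gamma$.
\begin{enumerate}
\item If $q$ agrees with $p$ through a fixed order $t\ge1$, then every
subsequential limiting distribution of $T$ under $q$ belongs to $\cM_t$.
\item If $q$ agrees with $p$ through order $t_N\to\infty$, then $T\tod\gamma$
under $q$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:trunc}, we may replace $T$ by $T'$ under both plans. Since the
moments of $T'$ under $p$ are bounded, $E_pQ(T')\to\int Q\,d\gamma$ for each
polynomial $Q$. Also, $Q(T')$ is a polynomial in the indicators, so
$E_qQ(T')=E_pQ(T')$ when the order of agreement is at least $\deg Q$. The
first assertion follows from Fatou's lemma for weak convergence, and the
second from the method of moments.
\end{proof}

The next two sections show that there is no other restriction on the limit.

\section{A product representation of rejective sampling}
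\label{sec:product}

In this section $S$ has law $p^\circ$. If a stratum is divided into cells and
the sample count in each cell is given, the cells are sampled independently.
We first show that, for a random division, these counts carry almost no
information about any statistic chosen in advance.

\subsection{Sample counts in a random partition}

The proof of the following lemma is a collision calculation, in the spirit of
the leftover hash lemma of \citet{impagliazzo1989}. For a stratum $U$, let
$D_U=\sum_{i\in U}v_i$.

\begin{lemma}\label{lem:counts}
Fix $r\ge2$. For each $N$, select a bounded number of strata in such a way
that the smallest of their values $D_U$ tends to infinity. Give their units
independent uniform labels in $[r]$, independently of $S$, thereby dividing
each selected stratum into $r$ cells. Let $W_0$ consist of the labels and the
vector $K(S)$ of sample counts in these cells. Then
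\[
\sup_{|f|\le1}E\big|E\{f(S)\mid W_0\}-Ef(S)\big|\to0,
\]
where $f$ ranges over functions of the sample alone.
\end{lemma}

\begin{proof}
By passing to subsequences, we may assume that the number $J$ of selected
strata is constant, and that $J\ge1$. Center $f$, so that $Ef(S)=0$ and
$|f|\le2$. Put
\[
u(k)=E\{f(S)\ind(K(S)=k)\mid\text{labels}\}.
\]
The quantity to be bounded is $E\sum_k|u(k)|$.

Let $S'$ be an independent copy of $S$, with indicators $\delta_i'$. For large
$N$ the selected strata are not singletons, so their sample sizes are fixed.
The disjoint sets $(S\setminus S')\cap U$ and $(S'\setminus S)\cap U$ then
have the same size
\[
R_U=\sum_{i\in U}\delta_i(1-\delta_i').
\]
Let $\rho(j)$ be the probability that two independent multinomial vectors,
each with $j$ trials and $r$ equally likely categories, coincide. Given $S$
and $S'$, the event $K(S)=K(S')$ has probability $\prod_U\rho(R_U)$. Therefore
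\begin{equation}\label{eq:collision}
E\sum_ku(k)^2=E\Big\{f(S)f(S')\prod_U\rho(R_U)\Big\}.
\end{equation}

The number $\rho(j)$ is the $j$-step return probability of a symmetric
aperiodic random walk with bounded steps on a lattice of dimension $r-1$. By
the local limit theorem, $j^\alpha\rho(j)\to c_r\in(0,\infty)$, where
$\alpha=(r-1)/2$. The variable $R_U$ is a sum of NA indicators and has mean
$D_U$. Thus its variance is at most $D_U$, and
$Ee^{-R_U}\le\exp\{-(1-e^{-1})D_U\}$. It follows that $R_U/D_U\to1$ in
probability and
\[
P(R_U\le D_U/2)\le e^{-D_U/8}.
\]
The variable $D_U^\alpha\rho(R_U)$ is bounded on $\{R_U>D_U/2\}$ and never
exceeds $D_U^\alpha$. Hence it converges to $c_r$ in $L^1$.

Put $\Delta=\prod_UD_U^\alpha$. By independence of the strata,
$\Delta\prod_U\rho(R_U)\to c_r^J$ in $L^1$. Since $Ef(S)f(S')=0$, equation
\eqref{eq:collision} gives
\[
\Delta\,E\sum_ku(k)^2\le4E\Big|\Delta\prod_U\rho(R_U)-c_r^J\Big|\to0.
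\]

Given the labels, each cell count in $U$ has variance at most $D_U$. Let
$M\ge1$. Outside an event of conditional probability at most $rJ/M^2$, every
count is within $M\sqrt{D_U}$ of its conditional mean. The $r$ counts in a
stratum have a fixed sum, so this leaves at most $(3M)^{rJ}\Delta$ possible
values of $K(S)$. By the Cauchy--Schwarz inequality,
\[
E\sum_k|u(k)|\le\frac{2rJ}{M^2}
+\Big\{(3M)^{rJ}\Delta\,E\sum_ku(k)^2\Big\}^{1/2}.
\]
Let $N\to\infty$ and then $M\to\infty$. All bounds are uniform in $f$.
\end{proof}

\subsection{Conditionally independent groups}

We now divide the population into a fixed number of conditionally independent
groups that share the variance of $T$ equally.

\begin{proposition}\label{prop:groups}
Assume \eqref{eq:L} and fix $m\ge1$. On an extension of the probability space
there are a variable $W$ with finitely many values, a partition
$G_1,\ldots,G_m$ of $[N]$ determined by $W$, and random vectors
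$Z_1,\ldots,Z_m$ with the following properties.
\begin{enumerate}
\item Given $W$, the pairs $(S\cap G_j,Z_j)$, $j=1,\ldots,m$, are independent,
and each $Z_j$ has law $\gamma$.
\item $T-m^{-1/2}\sum_{j=1}^mZ_j\to0$ in probability.
\end{enumerate}
In particular, $T\tod\gamma$ under $p^\circ$.
\end{proposition}

\begin{proof}
For $C\subset[N]$, let $w(C)=\sum_{i\in C}v_i|a_i'|^2$. Fix $r\ge2$ and select
the strata with $w(U)>1/r$. There are at most $r\Lambda$ of them, and each has
$D_U\ge1/(r\eta^2)\to\infty$. Divide them into cells as in
Lemma~\ref{lem:counts}, and regard each remaining stratum as one cell. Two
distinct units receive the same label with probability $1/r$, so
\[
E\sum_Cw(C)^2\le\frac{\Lambda}{r}+\frac{\Lambda^2}{r}+\Lambda\eta^2,
\]
where the sum is over all cells. Now let $r=r_N\to\infty$ so slowly that the
conclusion of Lemma~\ref{lem:counts} remains true. Then
$E\sum_Cw(C)^2\to0$.

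Apply that conclusion to bounded truncations of the entries of $T'$ and
$T'T'^\top$. Because $E|T'|^4$ is bounded, the truncation errors are uniformly
small in $L^1$. We obtain
\begin{equation}\label{eq:cond}
E(T'\mid W_0)\to0,\qquad\cov(T'\mid W_0)\to I_d
\quad\text{in probability.}
\end{equation}

Given $W_0$, the sample consists of independent Bernoulli variables
conditioned separately within the cells. The cells are therefore
conditionally independent. Put
\[
T_C=\sum_{i\in C}a_i'(\delta_i-\pi_i),\qquad
X_C=T_C-E(T_C\mid W_0),\qquad
\Sigma_C=\cov(X_C\mid W_0).
\]
By \eqref{eq:cond}, $\sum_C\Sigma_C\to I_d$ in probability. Jensen's
inequality and \eqref{eq:ros}, the latter applied given the labels, yield
\begin{equation}\label{eq:lyap}
E\sum_C|X_C|^4\le16E\sum_C|T_C|^4
\le16C_{4,d}\Big\{E\sum_Cw(C)^2+\Lambda\eta^2\Big\}\to0.
\end{equation}

Assign the cells to groups $G_1,\ldots,G_m$ independently and uniformly, using
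new randomness. Let $W$ consist of $W_0$ and this assignment, and put
$Y_j=\sqrt m\sum_{C\subset G_j}X_C$. Given $W_0$, the matrix
$\cov(Y_j\mid W)=m\sum_{C\subset G_j}\Sigma_C$ has mean $\sum_C\Sigma_C$. The
conditional variances of its entries sum to at most
$m\sum_CE(|X_C|^4\mid W_0)$. Hence $\cov(Y_j\mid W)\to I_d$ in probability. By
\eqref{eq:lyap} and Lyapunov's CLT, the Prokhorov distance between $\gamma$
and the conditional law of $Y_j$ given $W$ tends to zero in probability.

Two laws at Prokhorov distance less than $\eps$ can be coupled so that the
variables differ by more than $\eps$ with probability at most $\eps$
\citep{strassen1965}. Use such a coupling for each value of $W$ to draw $Z_j$
given $(W,Y_j)$, with independent randomness for different $j$. Since $Y_j$ is
a function of $(W,S\cap G_j)$, the first property holds, and $Y_j-Z_j\to0$ in
probability. The second property follows from \eqref{eq:trunc},
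\eqref{eq:cond} and the identity $T'=E(T'\mid W_0)+m^{-1/2}\sum_jY_j$.
\end{proof}

\section{Construction of the sampling plans and limiting distributions}
\label{sec:construction}

Fix $t\ge1$. We approximate the target law by laws with regular densities,
realize these densities in a finite model, and transfer that model to the
population through Proposition~\ref{prop:groups}.

\subsection{Prescribing the limiting distribution}

Call a function $h$ on $\R^d$ \emph{admissible} if it is bounded and
Lipschitz, $\inf h>0$, and
\[
\int Qh\,d\gamma=\int Q\,d\gamma
\quad\text{for every polynomial $Q$ of degree at most $t$.}
\]
We write $h\gamma$ for the probability measure with density $h$ relative to
$\gamma$.

\begin{lemma}\label{lem:dense}
For every $\mu\in\cM_t$ there are admissible functions $h_l$ such that
$h_l\gamma\to\mu$ weakly and
$\limsup_l\|h_l\gamma-\gamma\|\le\|\mu-\gamma\|$.
\end{lemma}

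\begin{proof}
Fix $0<\eps<1/3$. Let $\mu'$ be the restriction of $\mu$ to a ball of mass at
least $1-\eps$. Let $\kappa$ be a smooth probability density supported in a
ball about the origin of radius at most $\eps$. The polynomials of degree at
most $t$ form a finite-dimensional space, normed by $\int|Q|\,d\gamma$. Thus,
if the radius is small enough, all nonnegative $Q$ in this space satisfy
\[
\int Q\,d(\mu'*\kappa)\le\int Q\,d\mu'+\eps\int Q\,d\gamma
\le(1+\eps)\int Q\,d\gamma.
\]
Put $\nu=(1-2\eps)\,\mu'*\kappa+\eps\gamma$ and
$F(Q)=\int Q\,d\gamma-\int Q\,d\nu$. Then $F(Q)\ge2\eps^2\int Q\,d\gamma>0$
for every nonzero nonnegative $Q$ of degree at most $t$.

The functionals $Q\mapsto\int Qf\,d\gamma$, with $f\ge0$ smooth and compactly
supported, form a convex cone. If $F$ were outside this cone, separation would
give a nonzero $Q$ with $F(Q)\le0\le\int Qf\,d\gamma$ for all such $f$. This
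$Q$ would be nonnegative, a contradiction. So $F$ is represented by some $f$.

Define $h$ by $h\gamma=\nu+f\gamma$. It has the required moments, and
$h-\eps$ is nonnegative, smooth and compactly supported. Thus $h$ is
admissible. Both $h\gamma$ and $\mu*\kappa$ dominate the measure
$(1-2\eps)\,\mu'*\kappa$, so $\|h\gamma-\mu*\kappa\|\le3\eps$. Moreover,
\[
\|\mu*\kappa-\gamma\|\le\|\mu-\gamma\|+\|\gamma*\kappa-\gamma\|.
\]
Letting $\eps\to0$ proves both claims.
\end{proof}

\subsection{A finite model}

For exchangeable variables with finitely many values, $t$-wise independence is
a condition on the moments of the counts. This observation is standard for
bits; see, for example, \citet{benjamini2012}. We use it in the following
form.

\begin{lemma}\label{lem:finite}
Let $h$ be admissible. Let $\zeta_1,\zeta_2,\ldots$ be independent and
identically distributed, with finite support $\cA\subset\R^d$, mean zero and
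covariance $I_d$. For all large $m$ there is a function $H_m$ on $\cA^m$ such
that
\begin{equation}\label{eq:twise}
E\big[\{H_m(\zeta_1,\ldots,\zeta_m)-1\}\,g(\zeta_1,\ldots,\zeta_m)\big]=0
\end{equation}
whenever $g$ depends on at most $t$ of its $m$ arguments, and
\[
\max_{x\in\cA^m}\Big|H_m(x)-h\Big(m^{-1/2}\sum_jx_j\Big)\Big|\to0
\quad\text{as }m\to\infty.
\]
\end{lemma}

\begin{proof}
For $b\in\cA$, let $n_b$ count the indices $j\le m$ with $\zeta_j=b$. The
vector
\[
V_m=\big(m^{-1/2}\{n_b-mP(\zeta_1=b)\}\big)_{b\in\cA}
\]
lies in the hyperplane of vectors with sum zero. It converges in distribution,
with all moments, to a nondegenerate centered normal vector $V$ on that
hyperplane. With $\ell(v)=\sum_bv_b\,b$, we have
$\ell(V_m)=m^{-1/2}\sum_j\zeta_j$ and $\ell(V)\sim\gamma$.

Let $Q_1,\ldots,Q_R$ be a basis of the polynomials of degree at most $t$ on
the hyperplane. By normal regression, $V$ is a linear function of $\ell(V)$
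plus an independent vector. So $E\{Q_i(V)\mid\ell(V)\}$ is a polynomial of
degree at most $t$ in $\ell(V)$. Admissibility gives
\[
e_{m,i}:=E\big[\{h(\ell(V_m))-1\}Q_i(V_m)\big]
\to E\big[\{h(\ell(V))-1\}Q_i(V)\big]=0.
\]
The matrix $\Psi_m$ with entries $E\{Q_i(V_m)Q_j(V_m)e^{-|V_m|^2}\}$ has a
positive definite limit. Thus $c_m=\Psi_m^{-1}e_m\to0$. Define
\[
H_m=h(\ell(V_m))-\sum_{j=1}^Rc_{m,j}Q_j(V_m)e^{-|V_m|^2}.
\]
The correction tends to zero uniformly, and $H_m-1$ is orthogonal to all
polynomials of degree at most $t$ in $V_m$.

Finally, prescribe the values of $j\le t$ of the variables, with the value $b$
occurring $j_b$ times. Given $V_m$, this event has probability
$\prod_bn_b^{(j_b)}/m^{(j)}$, a polynomial of degree at most $t$ in $V_m$.
Since $H_m$ is a function of $V_m$, equation \eqref{eq:twise} follows.
\end{proof}

\subsection{Exact agreement of the inclusion probabilities}

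The next step draws subsamples from conditional laws indexed by discrete
labels, as \citet{avanzi2021} do for single variables. Here we draw a
candidate for every label in advance. This lets us discard the rare lists that
could produce a negative probability.

\begin{proposition}\label{prop:tilt}
Assume \eqref{eq:L}, and let $p$ be any plan with $\|p-p^\circ\|\to0$. Let $h$
be admissible and $\eps>0$. There are a constant $C$ and plans $q$, agreeing
with $p$ through order $t$, such that $C^{-1}p\le q\le Cp$ and
\begin{equation}\label{eq:close}
\limsup_{N\to\infty}\sum_s\big|q(s)-h(T(s))\,p^\circ(s)\big|\le\eps.
\end{equation}
\end{proposition}

\begin{proof}
Let $Z\sim\gamma$. By rounding and then standardizing, choose a map $\psi$
with finite range such that $\psi(Z)$ has mean zero, covariance $I_d$, and
\[
\operatorname{Lip}(h)\,\{E|\psi(Z)-Z|^2\}^{1/2}\le\eps/2.
\]
Apply Lemma~\ref{lem:finite} to the law of $\psi(Z)$, whose support we call
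$\cA$. Fix $m$ so large that the uniform error in that lemma is at most
$\eps/2$ and $H=H_m$ is positive. Choose $0<\beta<1/2$ with $H\ge2\beta$. None
of these choices depends on $N$.

Take the variables of Proposition~\ref{prop:groups} for this $m$, and put
$\zeta_j=\psi(Z_j)$ and $\zeta=(\zeta_1,\ldots,\zeta_m)$. The vectors
$\zeta_j-Z_j$ are independent and centered, so
$E|m^{-1/2}\sum_j(\zeta_j-Z_j)|^2=E|\psi(Z)-Z|^2$. Consequently,
\begin{equation}\label{eq:Hh}
\limsup_{N\to\infty}E|H(\zeta)-h(T(S))|\le\eps.
\end{equation}

Given $W$, draw for each $j\le m$ and $b\in\cA$ a set $S_j(b)\subset G_j$ from
the conditional law of $S\cap G_j$ given $W$ and $\zeta_j=b$. Make these draws
independently. We refer to $W$ and these sets as the \emph{lists}. For
$x\in\cA^m$, let
\[
S(x)=S_1(x_1)\cup\cdots\cup S_m(x_m).
\]
Let $\xi$ have the law of $\zeta$ and be independent of the lists. By the
first property in Proposition~\ref{prop:groups}, $(S(\xi),\xi)$ has the same
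law as $(S,\zeta)$. In particular, $S(\xi)\sim p^\circ$.

Call a sample $s$ \emph{good} if $p(s)\ge(1-\beta)p^\circ(s)$. The other
samples have total $p^\circ$-probability at most $\|p-p^\circ\|/\beta$. Let
$\cE$ be the event, determined by the lists, that $S(x)$ is good for every
$x\in\cA^m$. Then
\[
P(\cE^c)\,\min_{x\in\cA^m}P(\xi=x)\le P\{S(\xi)\text{ is not good}\}\to0.
\]
The minimum is positive and does not depend on $N$, so $P(\cE^c)\to0$. Define
\begin{equation}\label{eq:q}
q(s)=p(s)+E\big[\ind_{\cE}\{H(\xi)-1\}\ind(S(\xi)=s)\big].
\end{equation}

If $s$ is not good, then $q(s)=p(s)$. If $s$ is good, the last term of
\eqref{eq:q} lies between $-(1-2\beta)p^\circ(s)$ and $(\max H)p^\circ(s)$,
while $p^\circ(s)\le p(s)/(1-\beta)$. In both cases,
\[
\beta p(s)\le q(s)\le(1+2\max H)\,p(s).
\]

Let $|A|\le t$. The set $A$ meets at most $t$ groups. Given the lists, the
event $A\subset S(\xi)$ therefore depends on at most $t$ of
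$\xi_1,\ldots,\xi_m$. By \eqref{eq:twise},
\[
\sum_{s\supset A}\{q(s)-p(s)\}
=E\big[\ind_{\cE}\{H(\xi)-1\}\ind(A\subset S(\xi))\big]=0.
\]
The case $A=\emptyset$ shows that $q$ is a sampling plan. The other cases show
that it agrees with $p$ through order $t$.

Finally, the sum in \eqref{eq:close} is at most
\[
2\|p-p^\circ\|+E|H(\zeta)-h(T(S))|+(1+\max H)P(\cE^c),
\]
and \eqref{eq:Hh} completes the proof.
\end{proof}

\subsection{The possible limiting distributions}

Combining the preceding results gives the classification.

\begin{theorem}\label{thm:main}
Let $p^\circ$ be a stratified rejective plan, let $T$ satisfy \eqref{eq:L},
and let $p$ be any plan with $\|p-p^\circ\|\to0$. Then $T\tod\gamma$ under
$p$, and the following statements hold.
\begin{enumerate}
\item For every fixed $t\ge1$ and every $\mu\in\cM_t$, there are plans $q$
that agree with $p$ through order $t$ for every $N$ and under which
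\[
T\tod\mu.
\]
They can be chosen so that $N^{-1}p\le q\le Np$ and
$\|q-p\|\to\|\mu-\gamma\|$. Every sequence of plans $q$ giving the limit $\mu$
has $\liminf\|q-p\|\ge\|\mu-\gamma\|$.
\end{enumerate}
Suppose in addition that $p$ is NA and has first-order probabilities $\pi_i$,
as is the case when $p=p^\circ$.
\begin{enumerate}
\setcounter{enumi}{1}
\item For every fixed $t\ge1$, the set of limiting distributions of $T$ under
plans agreeing with $p$ through order $t$ is exactly $\cM_t$.
\item Agreement with $p$ through order $t_N$ guarantees $T\tod\gamma$ if and
only if $t_N\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The CLT under $p$ follows from Proposition~\ref{prop:groups} and
$\|p-p^\circ\|\to0$.

Take $h_l$ from Lemma~\ref{lem:dense}. Let $q_{N,l}$ and $C_l$ be given by
Proposition~\ref{prop:tilt} with $h=h_l$ and $\eps=1/l$. For fixed $l$ and
bounded continuous $f$,
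\[
E_{p^\circ}\{f(T)h_l(T)\}\to\int fh_l\,d\gamma,\qquad
\tfrac12E_{p^\circ}|h_l(T)-1|\to\|h_l\gamma-\gamma\|.
\]
Hence there is a strictly increasing sequence $N_l\ge C_l$ with the following
property. For $N\ge N_l$, the law of $T$ under $q_{N,l}$ is within Prokhorov
distance $2/l$ of $h_l\gamma$, and
\[
\|q_{N,l}-p\|\le\|h_l\gamma-\gamma\|+2/l.
\]
Put $q=q_{N,l}$ for $N_l\le N<N_{l+1}$, and $q=p$ for $N<N_1$. Then $T\tod\mu$
under $q$, we have $N^{-1}p\le q\le Np$, and
$\limsup\|q-p\|\le\|\mu-\gamma\|$.

For any plan $q$, the distance $\|q-p\|$ is at least the distance between the
two laws of $T$. Total variation distance is lower semicontinuous under weak
convergence. This gives the lower bound and completes the first statement.

The second statement follows from the first and
Proposition~\ref{prop:necessary}. That proposition also shows that
$t_N\to\infty$ is sufficient in the third. If $t_N\le t$ along a subsequence,
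apply the first statement along it, with a nonnormal member of $\cM_t$.
\end{proof}

Sampford's plan with $\sum_iv_i\to\infty$ is close in total variation to
rejective sampling \citep{berger1998} and is NA \citep{branden2012}, so all
three statements apply to it.

For SRSWOR, the theorem proves the conjecture of \citet{chen2026} on every
sequence of populations satisfying H\'ajek's condition. It also locates the
centered exponential limit exactly. That limit can be obtained with agreement
through order three. It cannot be obtained with agreement through order four,
because its third moment is not zero.

\subsection{Reference plans far from rejective sampling}

If we ask only for a different limit, a much weaker assumption on $p$ is
enough. The proof uses alternating sums over a cube, as in the null designs of
\citet{graver1973}, and a convexity count going back to \citet{erdos1964}.

\begin{theorem}\label{thm:far}
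Assume \eqref{eq:L} with $d=1$, and let $p$ be any plan with
$\limsup\|p-p^\circ\|<1$. For each $t\ge1$ there are plans $q$ agreeing with
$p$ through order $t$, and a bounded Lipschitz function $f$, such that
\[
\liminf_{N\to\infty}\{E_qf(T)-E_pf(T)\}>0.
\]
Thus $T$ cannot have the same limiting distribution under $p$ and $q$.
\end{theorem}

\begin{proof}
Choose $\beta>0$ such that $\sum_s\min\{p(s),p^\circ(s)\}\ge2\beta$ for large
$N$. Now call $s$ good if $p(s)\ge\beta p^\circ(s)$. The good samples have
$p^\circ$-probability at least $\beta$.

Apply Proposition~\ref{prop:groups} with $m=t+1$. Given $W$, draw independent
copies $(S_j(b),Z_j(b))$, $b=0,1$, of each pair $(S\cap G_j,Z_j)$. For
$x\in\{0,1\}^m$, the sample $S(x)=\bigcup_jS_j(x_j)$ has law $p^\circ$.
Applying the Cauchy--Schwarz inequality once for each group gives
\[
P\{\text{all $S(x)$ are good}\mid W\}\ge P(S\text{ is good}\mid W)^{2^m}.
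\]
By Jensen's inequality, the unconditional probability is at least
$\beta^{2^m}$. Let $\cE$ be the event that all $S(x)$ are good, all
$|Z_j(b)|\le M$, and all $|Z_j(1)-Z_j(0)|\ge1/M$. The $Z_j(b)$ are independent
standard normal variables, so $P(\cE)\ge\beta^{2^m}/2$ for a suitable constant
$M$.

Let $\omega$ be the sign of $\prod_j\{Z_j(1)-Z_j(0)\}$, and define
\[
q(s)=p(s)+\beta2^{-m}E\Big[\ind_{\cE}\,\omega
\sum_{x\in\{0,1\}^m}(-1)^{m-\sum_jx_j}\ind(S(x)=s)\Big].
\]
The added term vanishes unless $s$ is good, and its absolute value is at most
$\beta p^\circ(s)$. So $q\ge0$. A set $A$ with $|A|\le t$ misses some group,
and the alternating sum of $\ind(A\subset S(x))$ is then zero. Hence $q$ is a
plan agreeing with $p$ through order $t$.

Choose a bounded Lipschitz $f$ with $f(z)=z^m$ for $|z|\le\sqrt m\,M$. For
each $x$, we have $T(S(x))-m^{-1/2}\sum_jZ_j(x_j)\to0$ in probability. Taking
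the alternating sum of the $m$th powers gives
\[
E_qf(T)-E_pf(T)=\frac{\beta\,m!}{2^mm^{m/2}}\,
E\Big[\ind_{\cE}\prod_j|Z_j(1)-Z_j(0)|\Big]+o(1).
\]
The last expectation is at least $M^{-m}\beta^{2^m}/2$.
\end{proof}

\section{Block designs with a prescribed limit}
\label{sec:blocks}

The plans in \citet{chen2026} give equal probability to the blocks of a
combinatorial design. We now show that this requirement excludes no limit. A
$t$-design is a nonempty family of $n$-subsets of $[N]$, called blocks, that
covers every $t$-subset equally often. It is \emph{simple} if no block is
repeated. Selecting a block uniformly gives a plan that agrees with SRSWOR
through order $t$ \citep[Theorem~2.1]{chen2026}.

Let $J=\binom Nt$. For a sample $s$, let $\phi(s)\in\{0,1\}^J$ have
coordinates $\ind(A\subset s)$, $|A|=t$. We use three known facts.
\begin{enumerate}
\item[(a)] For $1\le j\le n\le N$ there is a simple $j$-design with at most
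$(cN/j)^{cj}$ blocks, where $c$ is an absolute constant
\citep[Theorem~1.3]{klp2017}.
\item[(b)] For $t\le n\le N-t$,
\[
\sum_{|s|=n}\phi(s)\phi(s)^\top
=\sum_{j=0}^t\binom{n-j}{t-j}\binom{N-t-j}{n-t}\Pi_j,
\]
where the $\Pi_j$ are the orthogonal projections onto the eigenspaces of the
Johnson scheme on $t$-subsets. If $|A\setminus A'|=i$, the $(A,A')$ entry of
$\Pi_j$ is an integer divided by $\binom Nt\binom ti\binom{N-t}{i}$
\citep{delsarte1973,wilson1982}. In particular, $N^{(2t)}\Pi_j$ is an integer
matrix.
\item[(c)] Every sequence of at least $L(1+J\log L)$ elements of
$(\mathbb Z/L\mathbb Z)^J$ has a nonempty subsequence with sum zero. This
bound is due to van Emde Boas and Kruyswijk; see
\citet[Theorem~1.1]{alford1994}.
\end{enumerate}

\begin{theorem}\label{thm:blocks}
Let $p^\circ$ be SRSWOR of size $n$, with $n\to\infty$ and $N-n\to\infty$, and
assume \eqref{eq:L}. Fix $t\ge1$ and $\mu\in\cM_t$. For all large $N$ there is
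a simple $t$-design with blocks of size $n$, and with at most $N^{Ct}$ blocks,
such that $T\tod\mu$ when a block is selected uniformly. Here $C$ is an
absolute constant.
\end{theorem}

\begin{proof}
We draw many samples from the plan of Theorem~\ref{thm:main} and repair the
resulting family by changing a negligible fraction of it.

By (a), for large $N$ there is a simple $2t$-design $\cD$ with
$B\le N^{c_1t}$ blocks, where $c_1$ is absolute. The entries of
$\Gamma=\sum_{s\in\cD}\phi(s)\phi(s)^\top$ are $B$ times inclusion
probabilities of order at most $2t$. Thus (b) gives
\[
\Gamma=\sum_{j=0}^t\theta_j\Pi_j,\qquad
\theta_j=B\binom{n-j}{t-j}\frac{n^{(t)}(N-n)^{(j)}}{N^{(t+j)}}.
\]
It follows that $L\Gamma^{-1}$ is an integer matrix, where
\[
L=B\,N^{(2t)}\{n^{(t)}\}^2(N-n)^{(t)}\le N^{(c_1+5)t}.
\]
The $\theta_j$ are positive rational eigenvalues of an integer matrix. They
are therefore integers, and $\Gamma^{-1}$ has operator norm at most one.

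Put $R=L(1+J\log L)$ and $M=N^{c_2t}$, where $c_2$ is an absolute integer
constant so large that
\begin{equation}\label{eq:M}
BJ(L+R+N\sqrt M)=o(M).
\end{equation}
Let $q\le Np^\circ$ be the plan given by Theorem~\ref{thm:main} for $\mu$, and
draw $s_1,\ldots,s_M$ independently from $q$. The empirical law of
$T(s_1),\ldots,T(s_M)$ converges weakly to $\mu$ in probability. The vector
$\sum_i\phi(s_i)$ has mean $\lambda_0\mathbf1$, where
$\lambda_0=Mn^{(t)}/N^{(t)}$, and each coordinate has variance at most $M$.
With probability tending to one,
\begin{equation}\label{eq:disc}
\Big|\sum_i\phi(s_i)-\lambda_0\mathbf1\Big|\le N\sqrt{JM}.
\end{equation}

Suppose \eqref{eq:disc} holds. Using (c), repeatedly extract subfamilies whose
vectors $\phi(s_i)$ sum to zero modulo $L$, until fewer than $R$ samples
remain. Discard the remaining samples. The sum $u$ of $\phi(s_i)$ over the
retained samples lies in $L\mathbb Z^J$. Let $\lambda$ be a multiple of $L$
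with $|\lambda-\lambda_0|\le L$. Then $z=\Gamma^{-1}(\lambda\mathbf1-u)$ is an
integer vector, and
\[
\sum_A|z_A|\le\sqrt J\,|\lambda\mathbf1-u|\le J(L+R+N\sqrt M).
\]

For each $t$-subset $A$, take $|z_A|$ copies of $\cD$, each transformed by an
independent uniform permutation of $[N]$. Every copy is a $2t$-design with the
same matrix $\Gamma$. Let $e_A$ be the coordinate vector of $A$. If $z_A>0$,
add to our family the blocks of these copies that contain $A$; each copy
contributes $\Gamma e_A$ to the sum of the vectors $\phi$. If $z_A<0$, add the
blocks that do not contain $A$; each copy contributes a multiple of $\mathbf1$
minus $\Gamma e_A$. The sum of $\phi$ over the whole family is therefore
$u+\Gamma z=\lambda\mathbf1$ plus a multiple of $\mathbf1$. So the family is a
$t$-design.

By \eqref{eq:M}, the copies contain $o(M)$ blocks altogether, and $o(M)$
samples were discarded. The design has at most $2M$ blocks, and the empirical
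law of $T$ over its blocks still converges to $\mu$ in probability.

It remains to check simplicity. Two given draws $s_i$ coincide with
probability at most $N/\binom Nn$. Blocks in the same copy of $\cD$ are
distinct. Given the $s_i$, the image of any block of $\cD$ in one copy is a
uniform $n$-subset, independent of the other copies. The probability of any
repetition is thus $O\{M^2N/\binom Nn\}$. This tends to zero, because
$\min(n,N-n)\to\infty$ makes $\binom Nn$ grow faster than every power of $N$.
Choosing a suitable outcome for each large $N$ proves the theorem.
\end{proof}

For $t\ge2$, the exponent is optimal up to the constant $C$. Indeed, a
$t$-design with $t\le n\le N-t$ has at least $\binom{N}{\lfloor t/2\rfloor}$
blocks \citep{ray1975}. We do not claim this minimal size, which the
projective planes of \citet{chen2026} attain for $t=2$.

\section{A numerical demonstration}
\label{sec:numerical}

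The classification turns questions about coverage into moment problems. Let
$d=1$, let the populations satisfy \eqref{eq:L} under SRSWOR with
$n,N-n\to\infty$, and consider the usual interval
\[
\bar y_n\pm z\Big\{\Big(\frac1n-\frac1N\Big)s_y^2\Big\}^{1/2},\qquad z=1.96,
\]
where $\bar y_n$ and $s_y^2$ are the sample mean and variance. The table gives
the limit of its smallest coverage probability over all plans that agree with
SRSWOR through order $t$. The values do not depend on the populations.

\begin{center}
\begin{tabular}{ccc}
\hline
Order of agreement & Limit of smallest coverage & Value\\
\hline
$t=2,3$ & $1-z^{-2}$ & $0.740$\\
$t=4,5,6,7$ & $1-2/\{2+(z^2-1)^2\}$ & $0.801$\\
$t=t_N\to\infty$ & $\gamma([-z,z])$ & $0.950$\\
\hline
\end{tabular}
\end{center}

To verify the table, note first that for $t\ge2$ the sample size has mean $n$
and variance zero. Also,
\[
\frac{n(1-n/N)s_y^2}{\sigma^2}
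=\frac{n}{n-1}\Big(1-\frac nN\Big)\Big(\sum_{i\in S}a_i^2-\frac{T^2}{n}\Big).
\]
The variable $(1-n/N)\sum_{i\in S}a_i^2$ has mean $(N-1)/N$. Its terms with
$|a_i|>\eta$ have total mean $o(1)$. The sum of the other terms has the same
variance as under SRSWOR, which is at most $\eta^2$. Since $ET^2=1$, the
displayed ratio tends to one in probability and $T$ is tight. Hence the
Studentized statistic has the same subsequential limits as $T$. The last row
now follows from Theorem~\ref{thm:main}.

Let $X$ have a law in $\cM_t$. Markov's inequality for $X^2$ when $t\ge2$, and
Cantelli's inequality for $X^2$ when $t\ge4$, show that the first two entries
are lower bounds for $P(|X|<z)$.

For the reverse inequalities, fix $u>z$. The symmetric law with mass $u^{-2}$
on $\{-u,u\}$ and the rest at zero lies in $\cM_3$. Next consider the
symmetric law with
\[
P(X^2=u^2)=\frac{2}{2+(u^2-1)^2},\qquad
X^2=1-\frac{2}{u^2-1}\ \text{ otherwise}.
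\]
It has $EX^2=1$ and $EX^4=3$. For $u$ close to $1.96$ its sixth moment is
about $11.3$, which is below $15$, so it lies in $\cM_7$. Apply
Theorem~\ref{thm:main} to these two laws and let $u\downarrow z$. By
Theorem~\ref{thm:blocks}, the first two rows are unchanged if only simple
$t$-designs are allowed.

\section{Discussion}
\label{sec:discussion}

For the standard plans covered by Theorem~\ref{thm:main}, inclusion
probabilities of bounded order restrict the limiting distribution only through
\eqref{eq:Mt}. Stronger regularity of the study variable cannot help, since
the set of limits is the same for all populations satisfying \eqref{eq:L}.
Passing from an even order to the next odd order does not help either. The
alternative plans depend on the population, so these are statements about what
inclusion probabilities can guarantee. They do not assert that plans in common
use behave badly.

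The construction also applies outside survey sampling. For independent copies
of any variable with mean zero and variance one, the conclusion of
Proposition~\ref{prop:groups} holds with constant $W$ and $m$ groups of nearly
equal size. Weighting the joint law by $H(\zeta)$ preserves the law of any $t$
of the variables. Each member of $\cM_t$ is therefore the limit of the
standardized row sums of a triangular array with $t$-wise independent rows and
the given marginal law. For arrays, this extends the examples of
\citet{boglioni2021} and \citet{raic2025} from $t=3$ to every $t$.

Our proof uses the conditional independence of cells under rejective sampling.
Determinantal plans generally lack this property, although
Proposition~\ref{prop:necessary} uses only negative association. We do not
know whether every law in $\cM_t$ can be attained for such reference plans.

\end{document}
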